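\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bf Optimal Liquidation when Sales Can Trigger Default}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study the liquidation of a large position in a defaultable stock when each sale lowers both the price and the Brownian credit index that drives the default intensity. Price and index are imperfectly correlated, and the cost of default is bilinear. For this three-dimensional singular control problem, which need not be concave, we prove that optimal strategies exist and characterize all of them. If the intensity is smooth and sales have a weak effect on the index, reflection at a barrier is optimal. If instead default is triggered by the time spent below a threshold, any positive effect, however small, produces fire sales: for almost every position and every sufficiently low initial price, each optimal strategy waits and then, with positive probability, opens with a block sale. From suitable open sets of initial states there are blocks whose size is bounded below independently of the strength of the effect.
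\end{abstract}

\section{Introduction}

The theory of optimal execution explains why a large position should be sold in small pieces; see Almgren and Chriss \cite{AC}. In the model with multiplicative impact of Guo and Zervos \cite{GZ}, a block is sold only at time zero, and afterwards the investor sells just enough to keep the price below a barrier. Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez \cite{HMP} added default risk to this model. Following Ettinger et al.\ \cite{EEH}, they let the firm default once a Brownian credit index has spent an exponential amount of time below a threshold.

In \cite{HMP} the index stands for the value of the firm, yet a sale that moves the share price leaves it untouched. Here the sale of one share lowers the index by $\eta\ge0$, so that the investor can bring about the default she is trying to avoid. We ask whether gradual selling survives this feedback. Throughout, the correlation between price and index lies in $(-1,1)$, and the cost of default is a positive multiple of the market value of the position.

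The answer depends on the shape of the intensity. If it is smooth and $\eta$ is small, reflection at a Lipschitz barrier is optimal (Theorem \ref{T:barrier}). For the occupation-time default of \cite{HMP}, gradual selling fails for every $\eta>0$ and all values of the other parameters. For almost every position and every sufficiently low price, the first sale of each optimal strategy takes place at a positive time and is a block with positive probability (Theorem \ref{T:block}). The same holds for continuous intensities that are steep enough. The blocks do not shrink as $\eta\downarrow0$: near every position there is an open set of states from which a block of an explicit size, independent of $\eta$, is sold at a positive time with positive probability (Theorem \ref{T:size}).

The usual tool for such problems is the connection with optimal stopping of Karatzas and Shreve \cite{KS} and El Karoui and Karatzas \cite{EK}. It rests on convexity, as do the multidimensional reflection results of Dianetti and Ferrari \cite{DF}. We establish a version that needs none (Theorem \ref{T:solution}). The marginal value of a share solves a stopping problem with a local-time reward, in which stopping is compulsory wherever a block may be sold.

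Optimal controls that jump at positive times are known in nonconvex models driven by one Brownian motion. We mention Karatzas et al.\ \cite{KOWZ} and the repelling boundaries of De Angelis et al.\ \cite{DFM}. The work closest to ours is the dividend problem of Bodnariu et al.\ \cite{BER}, where the control also feeds an occupation-time clock, and the action region splits for intermediate distress levels; see Rodosthenous and Zhang \cite{RZ} for a stopping analogue. Those papers construct their solutions explicitly. With two sources of noise we have no formula, and we use potential theory instead. The guiding analogy is with Hele-Shaw flow in the integrated form of Elliott and Janovsk\'y \cite{EJ}, with the position as time and the marginal value as pressure.

Section \ref{S:model} describes the model. Section \ref{S:control} formulates the control problem, states the results and treats weak feedback. Section \ref{S:num} evaluates the constants in an example. The longer proofs are in the appendices.

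\section{Market impact model with credit feedback}\label{S:model}

Let $(W^1,W^2)$ be a planar Brownian motion with $W^1_0=w$, with its augmented filtration, and let $U$ be an independent exponential variable of mean one. Put $\dd B=\rho\,\dd W^1+\sqrt{1-\rho^2}\,\dd W^2$. The standing assumptions on the parameters are
\[
|\rho|<1,\qquad \sigma\ne0,\qquad \gamma,\lambda,C,K>0,\qquad \delta>\max\{\mu,0\},\qquad \eta\ge0 .
\]

\noindent{\bf Investor's position.} A strategy for the initial position $y$ is an adapted, right-continuous, nonincreasing process $Y$ with values in $[0,y]$. We put $Y_{0-}=y$ and $\xi=y-Y$, and write $\cY(y)$ for the set of strategies. A \emph{block sale} is a jump of $Y$. For $0<v\le y$ let $\tau_v=\inf\{t\ge0:Y_t<v\}$. Thus $\tau_y$ is the time of the first sale.

\medskip
\noindent{\bf Stock price process.} The unaffected price solves $\dd X^0_t=X^0_t(\mu\,\dd t+\sigma\,\dd B_t)$ with $X^0_0=x>0$, and the actual price is $X_t=X^0_t\e^{-\gamma\xi_t}$. As in \cite{GZ,HMP}, sales yield $-\gamma^{-1}X^0_t\,\dd\e^{-\gamma\xi_t}$ and cost $C\,\dd\xi_t$.

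\medskip
\noindent{\bf Default time.} The credit index is $\widetilde W_t=W^1_t-\eta\xi_t$. Given a nonincreasing right-continuous $\psi:\R\to[0,1]$, default occurs at
\[
\tau=\inf\Big\{t>0:\lambda\int_0^t\psi(\widetilde W_s)\,\dd s>U\Big\}.
\]
Trading then stops and the investor pays $KX_\tau Y_\tau$. The model studied in \cite{HMP} is $\eta=0$ and $\psi=\one_{(-\infty,0)}$, once the threshold is moved to the origin.

\section{Stochastic control problem with endogenous default}\label{S:control}

Let $D_t=\exp\{-\int_0^t(\delta+\lambda\psi(\widetilde W_s))\dd s\}$. After $U$ is integrated out, the expected discounted gain is
\[
J(Y)=\E\Big[\int_{[0,\infty)}D_t\big(-\gamma^{-1}X^0_t\,\dd\e^{-\gamma\xi_t}-C\,\dd\xi_t\big)-\int_0^\infty D_t\lambda\psi(\widetilde W_t)KX_tY_t\,\dd t\Big],
\]
and the value function is $V(x,y,w)=\sup_{Y\in\cY(y)}J(Y)$.

We use the coordinates $z=(\log x-\gamma y,\ w-\eta y)$, which a sale does not change. The process $Z_t=(\log X_t-\gamma Y_t,\ \widetilde W_t-\eta Y_t)$ is an uncontrolled, nondegenerate Brownian motion with drift. In functions of $(z,y)$, the letter $x$ stands for $x(z,y)=\e^{z_1+\gamma y}$, and $\psi$ stands for $\psi(z_2+\eta y)$. Selling everything at once yields $I=x(1-\e^{-\gamma y})/\gamma-Cy$. Integration by parts in $D_tI(Z_t,Y_t)$ gives
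\begin{gather*}
J(Y)=I(z,y)+\E_z\int_0^\infty D_t\,h(Z_t,Y_t)\,\dd t,\\
h=\delta Cy-(\delta-\mu)x\,\frac{1-\e^{-\gamma y}}{\gamma}-\lambda\psi\,(I+Kxy).
\end{gather*}
We write $\Phi=V-I$ for the value of waiting and $M=V+Kxy$ for the loss at default. We also put $\beta=\delta+\lambda$ and
\begin{equation}\label{kappa}
\alpha(y)=\delta-\mu+\lambda\big[1+K(1+\gamma y)\big],\qquad
\kappa(y)=\frac{\lambda K(\delta-\mu)\,y}{(\delta-\mu+\lambda)\,\alpha(y)} .
\end{equation}
The function $\kappa$ is increasing and $\kappa(y)<y$ for $y>0$. The letter $c$ denotes positive constants that may change from line to line.

\begin{lemma}\label{L:bounds}
{\rm(a)} $0\le\Phi\le Cy$, the function $\Phi(z,\cdot)$ is nondecreasing, and there is $\bar z$ such that $\Phi(z,y)=0$ whenever $z_1\ge\bar z$.

{\rm(b)} $\lambda M\ge\kappa(y)\alpha(y)x$.

{\rm(c)} $\Phi$ is Lipschitz on $\R^2\times[0,\bar y]$ for every $\bar y$.
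\end{lemma}

\begin{proof}
(a) The first two claims follow from $h(z,0)=0$, $h\le(\delta+\lambda\psi)Cy$ and the monotonicity of $\cY(y)$. Also $h\le y[\beta C-(\delta-\mu)\e^{z_1}]$. The process $\e^{\delta t}D_tY_t$ is adapted and nonincreasing, so the layer cake formula gives
\[
\Phi(z,y)\le y\,\sup_\theta\E_z\int_0^\theta\e^{-\delta t}\big[\beta C-(\delta-\mu)\e^{Z^1_t}\big]\dd t ,
\]
with $\theta$ ranging over stopping times. The supremum is the value of a perpetual American call of strike $\beta C/\delta$, less $\e^{z_1}-\beta C/\delta$. It vanishes for large $z_1$ because $\delta>\mu$.

(b) If nothing is sold, then $\E\int_0^\infty D_t(\delta-\mu+\lambda\psi)X_t\,\dd t=x$. Since $\lambda\psi\le\frac{\lambda}{\delta-\mu+\lambda}(\delta-\mu+\lambda\psi)$, we get $V\ge-\frac{\lambda}{\delta-\mu+\lambda}Kxy$.

(c) Suppose that $|z-z'|$ and $\sup_t|Y_t-Y'_t|$ are at most $\eps\le1$, and let $\eps'=(1+\eta)\eps$. The two intensities differ by at most $\lambda g''(\widetilde W_t)$, where $g$ is convex with $g''=\psi(\cdot-\eps')-\psi(\cdot+\eps')$ and $|g'|\le2\eps'$. The Meyer--It\^o formula gives $\E\int_0^tg''(\widetilde W_s)\dd s\le c\,\eps(1+t)$. The same bound holds under the measure with density $\e^{-\mu t}X^0_t/x$, which only adds a constant drift to $W^1$. Hence the two values of $\E\int Dh\,\dd t$ differ by at most $c(1+\e^{z_1})\eps$. Take $Y'=Y\wedge y'$ and use (a).
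\end{proof}

The discount $D$ depends on the strategy. To remove this dependence we put
\[
k=h+\lambda(1-\psi)\Phi,\qquad \widetilde J(Y)=\E_z\int_0^\infty\e^{-\beta t}k(Z_t,Y_t)\,\dd t .
\]
Since $k+\lambda\psi M$ is continuous and $M\ge0$, the function $k$ is upper semicontinuous, and it is right-continuous in $y$. For $y\le\bar y$ it is bounded above and $|k|\le c(1+x)$. For fixed $z$ its Stieltjes differential in $y$ is
\begin{gather}
\dd k=\big[-f+\lambda(1-\psi)\Phi_y\big]\dd y-\lambda M\,\dd_y\psi(z_2+\eta y),\label{dk}\\
f=\big[\delta-\mu+\lambda\psi\,(1+K(1+\gamma y))\big]x-(\delta+\lambda\psi)C\ \le\ \alpha(y)x-\delta C.\label{f}
\end{gather}

\begin{lemma}\label{L:unif}
We have $\Phi(z,y)=\sup_{\cY(y)}\widetilde J$, and $J$ and $\widetilde J$ have the same maximizers. The process $\widetilde S_t=\e^{-\beta t}\Phi(Z_t,Y_t)+\int_0^t\e^{-\beta s}k(Z_s,Y_s)\dd s$ is a supermartingale. If $Y$ is optimal, it is a martingale and $\Phi(z,Y_0)=\Phi(z,y)$.
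\end{lemma}

\begin{proof}
The estimate in Lemma \ref{L:bounds}(c) is uniform over strategies, so the dynamic programming principle holds in its elementary form: $S_t=D_t\Phi(Z_t,Y_t)+\int_0^tD_sh(Z_s,Y_s)\dd s$ is a supermartingale. It is dominated by an integrable variable. Write $S=\Phi(z,y)+S^0-\int_{[0,\cdot]}D\,\dd A$, where $S^0$ is a martingale null at zero, $A$ is nondecreasing, $A_{0-}=0$ and $A_0=\Phi(z,y)-\Phi(z,Y_0)$. The product rule gives $\dd\widetilde S_t=\e^{-\beta t}D_t^{-1}\dd S_t$. Therefore
\[
V-J(Y)=\E\int_{[0,\infty)}D_t\,\dd A_t,\qquad \Phi-\widetilde J(Y)=\E\int_{[0,\infty)}\e^{-\beta t}\,\dd A_t .
\]
All claims follow, because $0<\e^{-\beta t}\le D_t$.
\end{proof}

\subsection{Solution to the HJB equation}

The dynamic programming equation is $\max\{\cL\Phi+k,\,-\Phi_y\}=0$, where
\[
\cL=\tfrac12\sigma^2\partial_{11}+\rho\sigma\,\partial_{12}+\tfrac12\partial_{22}+(\mu-\tfrac12\sigma^2)\partial_1-\beta .
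\]
Define
\[
p(z,y)=\min\{v\ge0:\Phi(z,v)=\Phi(z,y)\},\qquad m(z,y)=k(z,p(z,y))-k(z,y).
\]
Thus $y-p(z,y)$ is the largest block that can be sold at once without loss. Let $\cS_y=\{z:p(z,y)<y\}$, and let $\cW_y$ be its complement. For a Borel set $E$ put $T_E=\inf\{t>0:Z_t\in E\}$. Let $L^v$ be the local time of $Z^2+\eta v$, integrated in its space variable against the measure $-\dd\psi$.

\begin{theorem}\label{T:solution}
Let $\eta\ge0$.

{\rm(a)} For every $y$, the function $\Phi(\cdot,y)$ belongs to $W^{2,r}_{\rm loc}(\R^2)$ for all $r<\infty$, and
\begin{equation}\label{eq:main}
-\cL\Phi(z,y)=k(z,p(z,y))\ge k(z,y)\qquad\text{for a.e. }z .
\end{equation}

{\rm(b)} An optimal strategy exists from every state. There is a Borel version $u\ge0$ of $\Phi_y$ such that $u(\cdot,v)=0$ on $\cS_v$ and, for a.e.\ $v$, the process $u(Z_t,v)$ is continuous for $t>0$. A strategy $Y\in\cY(y)$ is optimal if and only if, almost surely,
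\begin{equation}\label{eq:opt}
m(Z_t,Y_t)=0\ \text{ for a.e. }t,\qquad u(Z_{\tau_v},v)\one_{\{\tau_v<\infty\}}=0\ \text{ for a.e. }v\in(0,y).
\end{equation}

{\rm(c)} For a.e.\ $v$ and a.e.\ $z$, with $D$ computed for the constant position $v$,
\begin{equation}\label{eq:stop}
u(z,v)=\max_{\theta\le T_{\cS_v}}\E_z\int_0^\theta D_t\big[-f(Z_t,v)\,\dd t+\eta\lambda M(Z_t,v)\,\dd L^v_t\big],
\end{equation}
where the maximum is over stopping times.
\end{theorem}

The proof is in Appendix \ref{A:solution}. Formula \eqref{eq:stop} is implicit, since $M$ and $\cS_v$ depend on $V$, but it displays the mechanism. Keeping one more share supports the index, and at a jump of $\psi$ this earns local time, which outweighs any running cost. The marginal share would therefore never be sold at the threshold on its own. At high prices it must be sold nevertheless, and so it goes as part of a block.

\begin{remark}
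For $\eta=0$, the explicit function proposed in {\rm\cite[Theorem 3.1]{HMP}} is discontinuous at the credit threshold, and the verification given there applies It\^o's formula across the discontinuity. By Lemma {\rm\ref{L:bounds}(c)} that function is not $V$. We use only the model of {\rm\cite{HMP}}.
\end{remark}

\begin{theorem}\label{T:barrier}
Let $\psi\in C^2(\R)$ and $\eta,\bar y>0$ satisfy
\begin{equation}\label{weak}
2\lambda\eta\|\psi'\|_\infty\big[1+K(1+\gamma\bar y)\big]+\lambda\eta^2\|\psi''\|_\infty(1+K)\bar y<\gamma(\delta-\mu).
\end{equation}
Then $\Gamma=p(\cdot,\bar y)$ is Lipschitz, and for $y\le\bar y$ the strategy $Y_t=y\wedge\min_{s\le t}\Gamma(Z_s)$ is optimal. It has no block sale after time zero.
\end{theorem}

\begin{proof}
Work on $\R^2\times[0,\bar y]$. Let $\Phi_0=Cy$, $k_n=h+\lambda(1-\psi)\Phi_n$ and $\Phi_{n+1}=\sup_Y\E\int\e^{-\beta t}k_n(Z_t,Y_t)\dd t$. This iteration is monotone and contracts the supremum norm by $\lambda/\beta$. By Lemma \ref{L:unif}, $\Phi\le\Phi_n\le Cy$ and $\Phi_n\to\Phi$. Hence $M_n=\Phi_n+I+Kxy$ lies between $0$ and $(1+K)xy$.

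We claim that, for some $\eps>0$ and all $n$, the derivative $u_n=\partial_y\Phi_n$ is continuous, takes values in $[0,C]$, and is nonincreasing in each direction $\partial=\partial_y+\zeta\cdot\nabla_z$ with $|\zeta|\le\eps$. This is clear for $n=0$. If it holds for $n$, then
\[
\Phi_n(z+s\zeta,y+s)\le Cs+\int_0^yu_n(z+s\zeta,v+s)\,\dd v\le Cs+\Phi_n(z,y),
\]
so $\partial\Phi_n\le C$. With $b=1+K(1+\gamma y)$ it follows that $\partial_yM_n\le bx$ and $\partial M_n\le(b+c\eps)x$. As measures along each line of direction $(\zeta,1)$,
\begin{align*}
\partial\,\partial_yk_n={}&-(\delta-\mu)(\gamma+\zeta_1)x+\lambda(1-\psi)\,\partial u_n-\lambda\psi\,\partial(bx)\\
&+\lambda|\psi'|\big[(\eta+\zeta_2)\partial_yM_n+\eta\,\partial M_n\big]-\lambda\eta(\eta+\zeta_2)\psi''M_n .
\end{align*}
By \eqref{weak} this is nonpositive if $\eps<\min\{\gamma,\eta\}$ is small enough, independently of $n$. So the continuous function $\sup_\theta\E_z\int_0^\theta\e^{-\beta t}\partial_yk_n(Z_t,v)\dd t$ is nonincreasing in the same directions. Its optimal stopping times are ordered in $v$, so together they define a strategy. As $k_n(Z_t,Y_t)=\int_0^{Y_t}\partial_yk_n(Z_t,v)\dd v$, this function is $u_{n+1}$; this is the classical argument of \cite{KS,EK}. Concavity in $y$ and $\Phi_{n+1}\le Cy$ give $u_{n+1}\le C$, and the claim follows.

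In the limit, the increments $\Phi(z,y+s)-\Phi(z,y)$ are nonincreasing in these directions. Hence $p(z,y)=y\wedge\Gamma(z)$, and $\Gamma$ is Lipschitz with constant $1/\eps$. The stated strategy has $Y_t\le\Gamma(Z_t)$, so $m(Z_t,Y_t)=0$. Let $v\ne\Gamma(z)$ and $\tau_v<\infty$. Either $\tau_v=0$ and $z\in\cS_v$, or $\tau_v>0$ is a limit of times at which $Z\in\cS_v$. Thus \eqref{eq:opt} holds.
\end{proof}

\subsection{Block sales}

The next two theorems are our main results. They are proved in Appendices \ref{A:block} and \ref{A:size}.

\begin{theorem}\label{T:block}
Let $\eta>0$. The following holds for Lebesgue-almost every $y>0$. Suppose that

{\rm(J)} $\psi$ has a discontinuity, or

{\rm(S)} $\psi(w_1)-\psi(w_2)\ge\dfrac{w_2-w_1}{\eta\,\kappa(y)}$ for all $w_1<w_2$ in some nonempty open interval.

\noindent Then, for every $w\in\R$ and every $x<\delta C/\alpha(y)$, each optimal strategy from $(x,y,w)$ satisfies
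\[
\tau_y>0\ \text{ a.s.}\qquad\text{and}\qquad\Pp\big(\tau_y<\tau,\ Y_{\tau_y}<y\big)>0 .
\]
\end{theorem}

\begin{theorem}\label{T:size}
Let $\psi=\one_{(-\infty,0)}$ and $\eta>0$. For all $0<\eps<y$ there is a nonempty open set of initial states, with positions in $(y-\eps,y)$, from which every optimal strategy behaves as follows. It sells fewer than $\eps$ shares at time zero, and with positive probability it sells a block of at least $\kappa(y)-\eps$ shares at a later time before default.
\end{theorem}

The size $\kappa(y)$ does not depend on $\eta$, $\rho$, $\sigma$ or $C$. The open set and the probability may depend on them.

\begin{remark}
Let $\psi(w)=\psi_1(w/\ell)$, where $\psi_1\in C^2$ is nonconstant with bounded derivatives. Fix $0<y_0<\bar y$. Then \eqref{weak} holds when $\eta/\ell$ is small, and {\rm(S)} holds for all $y\ge y_0$ when $\eta/\ell$ is large. Up to constants, gradual selling therefore breaks down when the width $\ell$ of the passage into distress falls below $\eta$. We do not determine the best constants, nor whether the null set in Theorem {\rm\ref{T:block}} is empty.
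\end{remark}

\section{Numerical values}\label{S:num}

Take the parameters used in \cite{HMP}: $\mu=0.5$, $\delta=\lambda=0.7$, $\gamma=K=0.5$ and $C=0.3$. Then $\kappa(1.5)\approx0.077$ and $\kappa(7)\approx0.220$. Blocks of these sizes lower the price at once by about $3.8\%$ and $10.4\%$, and by Theorem \ref{T:size} drops of essentially this size occur for every $\eta>0$. For the logistic function $\psi(w)=(1+\e^{w/\ell})^{-1}$, Theorem \ref{T:barrier} applies with $\bar y=1.5$ when $0<\eta/\ell\le0.14$, and Theorem \ref{T:block} applies to almost every $y\ge1.5$ when $\eta/\ell\ge52$.

\appendix
\section{Appendix: Proof of Theorem \ref{T:solution}}\label{A:solution}

We write $\Delta_a^v=\Phi(\cdot,v)-\Phi(\cdot,a)\ge0$ for $a\le v$, and $Q_R$ for a disc of radius $R$, centred at the origin unless stated otherwise. A \emph{plateau} of $z$ is a maximal nondegenerate interval, with endpoints $y_1<y_2\le\infty$, on which $\Phi(z,\cdot)$ is constant. Elliptic estimates and maximum principles for $W^{2,r}$ functions are taken from \cite[Chapter 9]{GT}.

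The process $Z$ is symmetric with respect to $\varrho(z)\dd z$ for an exponential function $\varrho$. After a linear change of variables and conjugation by an exponential, $\cL$ is the Laplacian minus a positive constant. We may therefore use the following classical facts, in which q.e.\ means outside a polar set.

\begin{itemize}
\item[(P1)] Each $g\in H^1_{\rm loc}$ has a quasi-continuous version, unique q.e., and from any starting point $g(Z_t)$ is a.s.\ continuous for $t>0$. If $\sum_n\|g_n-g\|_{H^1(Q_n)}<\infty$, these versions converge q.e., and $g_n(Z_t)\to g(Z_t)$ a.s., locally uniformly in $t>0$. See \cite[Chapters 2, 4 and 5]{FOT}.
\item[(P2)] If $g\in H^1_{\rm loc}$ and $\cL g$ is a Radon measure, this measure charges no polar set. If $A$ is its additive functional, then $\e^{-\beta t}g(Z_t)-\int_0^t\e^{-\beta s}\dd A_s$ is a continuous local martingale from q.e.\ starting point. See \cite[Chapter 5]{FOT}.
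\item[(P3)] If $g_1,g_2$ are as in (P2), and $S$ is a Borel set with $\{g_1<g_2\}\subset S\subset\{g_1\le g_2\}$ q.e., then $\cL(g_1\wedge g_2)\le\one_S\cL g_1+\one_{S^c}\cL g_2$. This is Kato's inequality \cite{BP}, applied to $\pm(g_1-g_2)$.
\end{itemize}

\noindent\textit{Step (i).- Existence.} We use the lifting to subgraphs known from the calculus of variations; see \cite{PCBC}. Let $Y^n$ be a maximizing sequence for $\widetilde J$. By Mazur's lemma, suitable convex combinations $\chi_n$ of the functions $\one_{\{Y^j_t>v\}}$, $j\ge n$, converge a.s.\ at all rational $(t,v)$. Let $\chi$ be the right-continuous regularization of the limit. It is adapted and nonincreasing in both variables. At its continuity points, hence for a.e.\ $(t,v)$, we have $\chi_n\to\chi$.

For a.e.\ $t$, the probability measures on $[0,y]$ with tails $\chi_n(t,\cdot)$ thus converge weakly to the measure $\pi_t$ with tail $\chi(t,\cdot)$. Since $k$ is upper semicontinuous and bounded above,
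\[
\E\int_0^\infty\e^{-\beta t}\int k(Z_t,v)\,\pi_t(\dd v)\,\dd t\ge\Phi(z,y).
\]
For $\vartheta\in(0,1)$, the process $Y^\vartheta_t=\int_0^y\one_{\{\chi(t,v)>\vartheta\}}\dd v$ is a strategy. If $\vartheta$ is uniformly distributed, $Y_t^\vartheta$ has law $\pi_t$. Hence $\int_0^1\widetilde J(Y^\vartheta)\dd\vartheta\ge\Phi(z,y)$, and $Y^\vartheta$ is optimal for a.e.\ $\vartheta$.

\medskip
\noindent\textit{Step (ii).- The equation.} Fix $y$ and let $R_t(z)=t^{-1}\{\Phi(z,y)-\e^{-\beta t}\E_z\Phi(Z_t,y)\}$. As $t\downarrow0$, $R_t\to-\cL\Phi(\cdot,y)$ in distributions. Let $Y$ be optimal from $(z,p(z,y))$. Lemma \ref{L:unif} gives $Y_0=p(z,y)$ and, together with $\Phi(Z_t,Y_t)\le\Phi(Z_t,y)$,
\[
\frac1t\,\E_z\int_0^t\e^{-\beta s}k(Z_s,y)\,\dd s\le R_t(z)\le\frac1t\,\E_z\int_0^t\e^{-\beta s}k(Z_s,Y_s)\,\dd s .
\]
The left side tends to $k(\cdot,y)$ in $L^1_{\rm loc}$. The right side is bounded above, and its upper limit is at most $k(z,p(z,y))$. Hence $k(\cdot,y)\le-\cL\Phi(\cdot,y)\le k(\cdot,p(\cdot,y))$, and $\Phi(\cdot,y)\in W^{2,r}_{\rm loc}$. For rational $a<y$ we have $\cL\Delta_a^y=0$ a.e.\ on $\{\Delta_a^y=0\}$, so $-\cL\Phi(z,y)\ge k(z,a)$ a.e.\ on that set. Letting $a\downarrow p(z,y)$ proves \eqref{eq:main}.

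We now fix a Borel null set $\cN$ such that every $z\notin\cN$ has these properties.
\begin{itemize}
\item[(N1)] $m(z,\cdot)\ge0$ on $[y_1,y_2)$ for every plateau of $z$.
\item[(N2)] $k(\cdot,a)$ is continuous at $z$ for every rational $a$.
\item[(N3)] If $a$ is rational, $v>a$ and $\Delta_a^v(z)=0$, then $\{\Delta_a^v=0\}$ has positive upper Lebesgue density at $z$.
\end{itemize}
Here (N1) follows from \eqref{eq:main} at rational levels and right-continuity, and (N2) excludes countably many lines. For (N3) let $\phi(z)=\sup\{v\ge a:\Delta_a^v(z)=0\}$. Let $A$ be a bounded Borel set of points $z$ at which $\{\phi\ge\phi(z)\}$ has density zero. By symmetry,
\[
\iint_{A\times A}\one_{\{|z-z'|<R,\ \phi(z')\ge\phi(z)\}}\,\dd z\,\dd z'\ge\frac12\iint_{A\times A}\one_{\{|z-z'|<R\}}\,\dd z\,\dd z' .
\]
Dividing by $\pi R^2$ and letting $R\downarrow0$ gives $|A|=0$.

\medskip
\noindent\textit{Step (iii).- The marginal value.} On $\{\Delta_a^v>0\}$ we have $p(z,v)\in(a,v]$, and \eqref{eq:main} gives
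\begin{equation}\label{eq:sub}
\cL\Delta_a^v(z)=k(z,p(z,a))-k(z,p(z,v))\ge k(z,a)-k(z,p(z,v))\quad\text{a.e.}
\end{equation}
So the negative part of $\cL\Delta_a^v$ is at most the variation of $k(z,\cdot)$ on $[a,v]$. By \eqref{dk}, the integral of that variation over a disc is $O(v-a)$. Also $\Delta_a^v=O(v-a)$. Testing against $\omega^2$ and $\omega^2\Delta_a^v$, with $\omega$ a cutoff function, shows that $\cL\Delta_a^v=O(v-a)$ in $L^1_{\rm loc}$ and $\Delta_a^v=O(v-a)$ in $H^1_{\rm loc}$.

Thus $v\mapsto\Phi(\cdot,v)$ is locally Lipschitz with values in $H^1_{\rm loc}$. It has a derivative $u_v$ for a.e.\ $v$, and the $\cL u_v$ are locally uniformly bounded Radon measures. Choose $\eps_n\in(0,1/n)$ with $\sum_n\int_{1/n}^n\|\eps_n^{-1}\Delta_{v-\eps_n}^v-u_v\|_{H^1(Q_n)}\dd v<\infty$, and set
\[
u(z,v)=\limsup_{n}\ \eps_n^{-1}\Delta_{v-\eps_n}^v(z).
\]
Then $u$ is bounded for bounded $v$, it vanishes on $\cS_v$, and $\Phi(z,y)=\int_0^yu(z,v)\dd v$ for every $z$. By (P1), $u(\cdot,v)$ is the quasi-continuous version of $u_v$ for a.e.\ $v$. We identify the two.

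By \eqref{dk}, the distribution $\partial_yk$ on $\R^2\times(0,\infty)$ is the measure $\nu_v(\dd z)\,\dd v$, where
\begin{equation}\label{nu}
\nu_v(\dd z)=\big[-f+\lambda(1-\psi)u\big](z,v)\,\dd z-\eta\lambda M(z,v)\,\dd z_1\,\dd_{z_2}\psi(z_2+\eta v).
\end{equation}
The interval $(0,p(z,y)]$ is the disjoint union of $\{v\in(0,y]:z\in\cW_v\}$ and the intervals $(y_1,y_2]$ of the plateaus with $y_2<y$. So the derivative of $y\mapsto k(z,p(z,y))$ is
\[
\one_{\{z\in\cW_y\}}\,\dd k-\sum_{\text{bounded plateaus}}m(z,y_2)\,\delta_{y_2},
\]
where $\delta_{y_2}$ is a Dirac mass. Differentiating \eqref{eq:main} in $y$ gives
\[
\big(\cL u_v+\one_{\cW_v}\nu_v\big)(\dd z)\,\dd v=\sum m(z,y_2)\,\delta_{y_2}(\dd v)\,\dd z .
\]
The right side does not charge $\cN\times(0,\infty)$. Put $\cE_v=\{z\notin\cN:m(z,v)>0\}\subset\cS_v$. By uniqueness of disintegration, for a.e.\ $v$,
\begin{equation}\label{slice}
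\cL u_v=-\nu_v\ \text{ on }\cW_v,\qquad \cL u_v\le0\ \text{ on }\cS_v\setminus\cE_v ,
\end{equation}
as measures restricted to these Borel sets.

Call $v$ \emph{regular} if $u(\cdot,v)$ is the quasi-continuous version of $u_v$, if \eqref{slice} holds, and if $v$ is a Lebesgue point of $v\mapsto u_v\in H^1(Q_n)$ for every $n$. Almost every $v$ is regular.

\medskip
\noindent\textit{Step (iv).- Verification.} We show that every $Y\in\cY(y)$ satisfies
\begin{equation}\label{loss}
\Phi(z,y)-\widetilde J(Y)=\E\int_0^\infty\e^{-\beta t}m(Z_t,Y_t)\,\dd t+\int_0^y\E\big[\e^{-\beta\tau_v}u(Z_{\tau_v},v)\big]\dd v .
\end{equation}
Let $Y^n$ be $Y$ rounded down, and $v_n$ be $v$ rounded up, to the grid $2^{-n}y\,\mathbb Z$. The function $k(z,p(z,v))$ is bounded for $v\le y$, by Lemma \ref{L:bounds}(a). Dynkin's formula on each interval on which $Y^n$ is constant gives
\[
\Phi(z,y)=\E\int_0^\infty\e^{-\beta t}k\big(Z_t,p(Z_t,Y^n_t)\big)\dd t+\int_0^y\E\big[\e^{-\beta\tau_{v_n}}u(Z_{\tau_{v_n}},v)\big]\dd v .
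\]
For a.e.\ $v$ we have $\tau_{v_n}\uparrow\tau_v$ a.s., so the last term converges by (P1).

By the occupation formula, $\widetilde W$ spends no time at the discontinuities of $\psi$. Hence $k(Z_t,\cdot)$ is continuous at $Y_t$ for a.e.\ $t$. If $p(Z_t,Y_t)<Y_t$, then $p(Z_t,Y^n_t)=p(Z_t,Y_t)$ for large $n$. Otherwise $p(Z_t,Y^n_t)\uparrow Y_t$. This proves \eqref{loss}. The same continuity and (N1) give $m(Z_t,Y_t)\ge0$ for a.e.\ $t$, and (b) follows from Lemma \ref{L:unif}.

\medskip
\noindent\textit{Step (v).- The stopping problem.} Let $v$ be regular. The additive functional of $\one_{\cS_v}\cL u_v$ vanishes up to $T_{\cS_v}$. By (P2), \eqref{nu}, \eqref{slice} and the product rule, the process
\[
D_tu(Z_t,v)+\int_0^tD_s\big[-f(Z_s,v)\,\dd s+\eta\lambda M(Z_s,v)\,\dd L^v_s\big],
\]
stopped at $T_{\cS_v}$, is a local martingale from q.e.\ $z$. It is dominated by an integrable variable, since $|f|+M\le c(1+x)$. As $u\ge0$, the expectation in \eqref{eq:stop} is at most $u(z,v)$. Equality holds for $\theta=T_{\{u_v=0\}}\le T_{\cS_v}$. \qed

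\section{Appendix: Proof of Theorem \ref{T:block}}\label{A:block}

\noindent\textit{Step (i).- Low prices.} For $v>0$ consider the half-plane $H_v=\{z:\alpha(v)x(z,v)<\delta C\}$. If $z\in H_v$, then $k(z,\cdot)$ is strictly increasing on $[0,v]$, by \eqref{dk} and \eqref{f}. By (N1), $p(z,a)=a$ for all $a\le v$ when also $z\notin\cN$. So $\cL\Delta_a^v<0$ a.e.\ in $H_v$ for $a<v$, and the strong maximum principle gives
\begin{equation}\label{low}
\Delta_a^v>0\quad\text{on }H_v\quad\text{for all }a<v .
\end{equation}
Hence $H_v\subset\cW_v$. If $v$ is regular, then $-\cL u_v\ge-f>0$ in $H_v$. In that half-plane $u_v$ therefore agrees q.e.\ with a strictly positive lower semicontinuous function.

From now on $y$ is regular and satisfies (J) or (S). We put
\[
H=H_y,\qquad N=\{u_y=0\},\qquad T=T_N,\qquad \nu=\nu_y ,
\]
where $u_y$ means $u(\cdot,y)$. We let $Y$ be optimal from $(z,y)$ with $z\in H$.

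\medskip
\noindent\textit{Step (ii).- Nothing is sold before $T$.} Since $y$ is a Lebesgue point, \eqref{eq:opt} lets us choose regular levels $v_n\uparrow y$ with $\sum_n\|u_{v_n}-u_y\|_{H^1(Q_n)}<\infty$ and $u_{v_n}(Z_{\tau_{v_n}})=0$ a.s.\ on $\{\tau_{v_n}<\infty\}$. By \eqref{low} and Lemma \ref{L:unif}, $Y_0=y$, so $\tau_{v_n}>0$. The zeros of $u_{v_n}$ in $H\subset H_{v_n}$ form a polar set. Hence $\tau_{v_n}$ is at least the exit time from $H$, and so is its limit $\tau_y$. In particular $\tau_y>0$. By (P1), $u_y(Z_{\tau_y})=0$ on $\{\tau_y<\infty\}$. Therefore $\tau_y\ge T$.

\medskip
\noindent\textit{Step (iii).- A block is sold if $Z_T\in\cE_y$.} Let $z_0\in\cE_y$. By right-continuity there is a rational $a\in(p(z_0,y),y)$ with $k(z_0,a)>k(z_0,y)$. Let $F=\{\Delta_a^y=0\}\setminus\cN$. For $z'\in F$ and $v\in[a,y]$, (N1) gives
\[
m(z',v)\ge k(z',a)-k(z',v).
\]
By (N2) and upper semicontinuity, this is positive when $(z',v)$ is close to $(z_0,y)$.

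By (N3), $\limsup_{t\downarrow0}t^{-1}\E_{z_0}\int_0^t\one_F(Z_s)\dd s>0$. By Blumenthal's law, the process started at $z_0$ a.s.\ spends positive time in $F$ during every initial interval. Now apply the strong Markov property at $T$. On the event $\{T<\infty,\ Z_T\in\cE_y,\ Y_T=y\}$, right-continuity of $Y$ gives $m(Z_t,Y_t)>0$ for a set of times of positive measure. By \eqref{eq:opt} this event is null.

So $\tau_y=T$ and $Y_T<y$ a.s.\ on $\{T<\infty,\ Z_T\in\cE_y\}$. Given the Brownian path, $T<\tau$ has probability at least $\e^{-\lambda T}$. It remains to prove that
\begin{equation}\label{hit}
\Pp_z(T<\infty,\ Z_T\in\cE_y)>0\qquad\text{for all }z\in H .
\end{equation}

\noindent\textit{Step (iv).- A supersolution.} Since $N\cap H$ is polar, the probability in \eqref{hit} is harmonic for $Z$ in $H$. Suppose that \eqref{hit} fails. Then the probability vanishes throughout $H$. Take $\varphi\in C_c^\infty(H)$, nonnegative and not identically zero, and let
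\[
q(z)=\E_z\int_0^T\e^{-\beta t}\varphi(Z_t)\,\dd t .
\]
This is a difference of bounded potentials, so it is quasi-continuous and lies in $H^1_{\rm loc}$. It is continuous and positive in $H$. It vanishes at the points regular for $N$, hence q.e.\ on $N$. Hunt's switching identity \cite[Section VI.1]{BG} gives $\cL q=\omega-\varphi\,\dd z$, where
\[
\varrho(z')\,\omega(\dd z')=\int\varphi(z)\varrho(z)\,\E_z\big[\e^{-\beta T};\,Z_T\in\dd z'\big]\dd z .
\]
By our supposition, $\omega$ is carried by $N\setminus\cE_y$.

Apply (P3) to $u_y$ and $nq$, with $S=\{0<u_y<nq\}\cup(N\setminus\cE_y)$. On $S^c$ we have $\cL q\le0$. By \eqref{slice}, $\cL u_y=-\nu$ on $\{u_y>0\}$, and $\cL u_y\le\nu^-$ outside $\cE_y$. Hence
\[
\cL(u_y\wedge nq)\le\nu^--\one_{\{0<u_y<nq\}}\,\nu^+ .
\]
By \eqref{nu}, $\nu^-\le f^+\dd z$. Locally, therefore, the functions $u_y\wedge nq$ become $\cL$-superharmonic after one fixed $C^1$ function is added. Their canonical lower semicontinuous versions increase to a bounded lower semicontinuous $\hat u\ge0$. It equals $u_y\one_{\{q>0\}}$ q.e., and $\nu$ charges no polar set. So, with $O=\{\hat u>0\}$,
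\begin{equation}\label{super}
-\cL\hat u\ge\one_O\,\nu^+-\nu^- .
\end{equation}
The set $O$ is open and contains $H$. By Lemma \ref{L:bounds}(a) it does not meet $\{z_1>\bar z\}$.

\medskip
\noindent\textit{Step (v).- The contradiction.} Let $w_*$ be a discontinuity of $\psi$ in case (J), and a point of the interval in case (S). On the line $\{z_2=w_*-\eta y\}$ let $z_*$ be the leftmost point outside $O$. Let $G_R$ be the Green function of $\cL$ for the disc $Q_R$ centred at $z_*$. Since $\hat u\ge0$, the Riesz decomposition and \eqref{super} give
\[
0=\hat u(z_*)\ge\int_{Q_R\cap O}G_R(z_*,z)\,\nu^+(\dd z)-\int_{Q_R}G_R(z_*,z)\,\nu^-(\dd z).
\]

In case (J), \eqref{nu} and Lemma \ref{L:bounds}(b) show that near $z_*$ the measure $\nu^+$ dominates a positive multiple of length on the line. The half-line to the left of $z_*$ lies in $O$, and $G_R(z_*,\cdot)\ge c$ on $Q_{R/2}$. So the first integral is at least $cR$, while the second is $O(R^2)$.

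In case (S), \eqref{nu}, Lemma \ref{L:bounds}(b) and \eqref{f} give $\nu\ge(\alpha(y)x-f)\,\dd z\ge\delta C\,\dd z$ near $z_*$. So the second integral vanishes, and the first is positive because $Q_R\cap O$ is open and nonempty.

Both cases are impossible for small $R$. This proves \eqref{hit}. \qed

\section{Appendix: Proof of Theorem \ref{T:size}}\label{A:size}

We first show, by an iteration of De Giorgi type, that typical plateaus on which $k$ decreases persist in a neighbourhood.

\begin{lemma}\label{L:open}
Let $s_0<s<a$. Suppose that $\dd k\le-c_0\,\dd y$ on $[s_0,a]$ for all $z$ near $z_0$, with $c_0>0$, and that $\Delta_{s_0}^a(z)=o(|z-z_0|^2)$ as $z\to z_0$. Then $\Delta_s^a=0$ near $z_0$.
\end{lemma}

\begin{proof}
For $s_0\le s'<s''\le a$, inequality \eqref{eq:sub} gives
\[
\cL\Delta_{s'}^a\ge c_0(s''-s')\,\one_{\{\Delta_{s''}^a>0\}}\qquad\text{a.e.\ near }z_0 .
\]
Centre all discs at $z_0$. For small $R$ put $s_n=s-2^{-n}(s-s_0)$, $R_n=R(1+2^{-n})/2$ and $\theta_n=R^{-2}\sup_{Q_{R_n}}\Delta_{s_n}^a$. Let $Q'$ be the disc of radius $(R_n+R_{n+1})/2$. Testing the inequality against a cutoff function between $Q'$ and $Q_{R_n}$ gives
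\[
\big|Q'\cap\{\Delta_{s_{n+1}}^a>0\}\big|\le c\,8^n\theta_nR^2 .
\]
The local maximum principle for the subsolution $\Delta_{s_{n+1}}^a\le\Delta_{s_n}^a$ then yields
\[
\theta_{n+1}\le c\,4^nR^{-4}\int_{Q'}\Delta_{s_{n+1}}^a\,\dd z\le c\,32^n\theta_n^2,
\]
with $c$ independent of $R$. For small $R$ the number $\theta_0$ is so small that $\theta_n\to0$. Hence $\Delta_s^a=0$ on $Q_{R/2}$.
\end{proof}

Now let $\psi=\one_{(-\infty,0)}$ and $y_*(z)=-z_2/\eta$. The index is below the threshold exactly at the positions $v<y_*(z)$. There $\dd k=-f\,\dd v$, and $f$ is strictly increasing in $v$. For $v\ge y_*(z)$ we have $f=(\delta-\mu)(x-x_*)$, where $x_*=\delta C/(\delta-\mu)$. Put
\[
a=y-\eps,\qquad \kappa_\eps=\kappa(y)\,\e^{-\gamma\eps}(1-\eps/y),\qquad s_0=y-\kappa_\eps,\qquad s=s_0+\eps .
\]
Since $a-s\to\kappa(y)$ as $\eps\downarrow0$, it suffices to produce a block of size $a-s$ for every $\eps$ so small that $s<a$.

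For $v\in(a,y]$ consider the strip $\Sigma_v=\{z:a<y_*(z)<v\}$ and the set $A_v=\{z\in\Sigma_v:\cL\Delta_a^v(z)>0\}$. Call an open disc $Q\subset\Sigma_y$ a \emph{selling disc} if $\Delta_s^a=0$ and $f(\cdot,s)>0$ on $Q$. On such a disc, $k(z,\cdot)$ is strictly decreasing on $[s,y_*(z))$.

\medskip
\noindent\textit{Step (i).- Almost every point of $A_v$ lies in a selling disc.} Write $p=p(z,a)$. For a.e.\ $z\in A_v$, \eqref{eq:main} gives $k(z,p)>k(z,p(z,v))\ge k(z,v)$. At $y_*(z)\in(a,v)$ the function $k(z,\cdot)$ jumps up by $\lambda M$. By Lemma \ref{L:bounds}(b) this jump is at least $\kappa_\eps\alpha(y)x(z,y)$. So \eqref{dk} and \eqref{f} give
\[
0>k(z,v)-k(z,p)\ge\big[\kappa_\eps-(y-p)\big]\,\alpha(y)x(z,y),
\]
that is, $p<s_0$. By (N1), $k(z,s_0)\le k(z,p)$, which forces $f(z,s_0)>0$. Also $\Delta_{s_0}^a(z)=0$. A function in $W^{2,r}_{\rm loc}$ with $r>2$ is twice differentiable a.e., and its first two derivatives vanish a.e.\ on its zero set. Lemma \ref{L:open} therefore applies at a.e.\ $z\in A_v$.

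\medskip
\noindent\textit{Step (ii).- There are a selling disc $Q$ and $v\in(a,y]$ such that $\Delta_a^v$ vanishes on a subset of $Q$ of positive measure, but not on all of $Q$.} Suppose not. For a selling disc $Q$ let $v_Q$ be the largest $v\in[a,y]$ with $\Delta_a^v\equiv0$ on $Q$. Call $Q$ \emph{exceptional} if $v_Q<y$.

Let $Q$ be exceptional. For $v>v_Q$ we have $\Delta_a^v>0$ a.e.\ in $Q$, so $p(z,v)\in(v_Q,v]$ there. As $v\downarrow v_Q$, it follows that $\cL\Delta_{v_Q}^v\to m(\cdot,v_Q)$ boundedly a.e.\ in $Q$, while $\Delta_{v_Q}^v\to0$ uniformly. Hence $m(\cdot,v_Q)=0$ a.e.\ in $Q$. By (N1), for a.e.\ $z\in Q$ the maximum of $k(z,\cdot)$ over $[s,v_Q]$ is attained at $v_Q$. As $\Phi(z,\cdot)$ is constant on this interval, \eqref{dk} forces $y_*(z)<v_Q$ and $x(z,v_Q)<x_*$ for a.e.\ $z\in Q$. These conditions define half-planes, so
\begin{equation}\label{exc}
v_Q>a\quad\text{and}\quad Q\subset\Sigma'_{v_Q},\qquad\text{where }\ \Sigma'_v=\{z\in\Sigma_v:x(z,v)<x_*\}.
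\end{equation}

We claim that $A_v\cap\Sigma'_v$ is null for each $v\in(a,y]$. By Step (i) it suffices to check this inside a selling disc $Q$. It is clear if $v\le v_Q$. If $v>v_Q$, then $Q$ is exceptional, and $k(z,\cdot)$ is increasing on $[v_Q,v]$ for $z\in Q\cap\Sigma'_v$. So a.e.\ in this set
\[
\cL\Delta_a^v=k(z,v_Q)-k(z,p(z,v))\le k(z,v_Q)-k(z,v)\le0 ,
\]
which proves the claim.

The half-strip $\Sigma'_v$ is connected and meets $H_v$. By \eqref{low} and the strong maximum principle, $\Delta_a^v>0$ on $\Sigma'_v$. In view of \eqref{exc}, no disc is exceptional. By Step (i), the whole set $A_y$ is then null, and the same principle gives $\Delta_a^y>0$ on all of $\Sigma_y$. This contradicts Lemma \ref{L:bounds}(a).

\medskip
\noindent\textit{Step (iii).- The block.} Take $Q$ and $v$ from Step (ii), and let $E=\{z\in Q:\Delta_a^v(z)=0\}$. The set of states
\[
\{(z,y'):z\in Q,\ a<y'<v,\ \Delta_a^{y'}(z)>0\}
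\]
is open and nonempty. Let $Y$ be optimal from one of them. By Lemma \ref{L:unif}, $Y_0>a$, so fewer than $\eps$ shares are sold at time zero. With positive probability $Z$ stays in $Q$ during $[0,2]$ and spends positive time in $E$ during $[0,1]$. We argue on this event.

Let $z\in E\setminus\cN$ and $v'\in(s,v)$. If $m(z,v')=0$, then $v'$ is a local maximum of $k(z,\cdot)$, by (N1). So $v'=y_*(z)$ or $x(z,v')=x_*$. By the occupation formula, the times at which $\widetilde W_t=0$ or $X_t=x_*$ form a null set. Hence \eqref{eq:opt} forces $Y_1\le s$.

On the other hand, (N1) gives $m(z,v')\ge k(z,s)-k(z,v')>0$ for $z\in Q\setminus\cN$ and $v'\in(s,a]$. So $Y$ spends no time in $(s,a]$ during $[0,2]$. At $\theta=\inf\{t:Y_t\le a\}\in(0,1]$, right-continuity then gives $Y_{\theta-}\ge a$ and $Y_\theta\le s$. Given the Brownian path, default occurs after time $1$ with probability at least $\e^{-\lambda}$. \qed

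\end{document}
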